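# Scalability of distributed end-effector formation control on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the guarantees of virtual-spring formation control of manipulator end-effectors depend on the number $N$ of manipulators. We work near nonsingular postures on uniformly rigid planar networks, such as well-shaped triangulations of convex regions of bounded aspect ratio. The controller uses an approximate Jacobian and an integrator, with the Jacobian error and the proportional gain below a threshold independent of $N$. For nonredundant arms, we prove convergence from a maximum-norm neighborhood whose radius is independent of $N$. For redundant arms, a radius of order $1/\sqrt{\log N}$ suffices. This order is sharp for respecting a small joint margin: on every such network, small initial errors of size $\epsilon$ can make an arm that violates a Lie bracket condition drift by order $\epsilon^2\log N$. Freezing the Jacobian removes this loss. In three dimensions, the uniform bound fails for distance-based formations, already for kinematic points.

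## I. Introduction

This paper asks whether virtual-spring formation control of end-effectors keeps working as the team grows. In the design of Wu, Jayawardhana, Garcia de Marina and Xu [1], neighboring end-effectors are joined by virtual springs. Each arm converts its spring force into joint torques through an approximate Jacobian, and an integrator cancels the unknown gravity. Their analysis concerns local convergence of a fixed team. Related work treats disturbances [2] and underactuated arms [3], also locally.

These guarantees deteriorate with the size of the team. The conditions in [1] involve the smallest nonzero eigenvalue of the stiffness matrix. For a planar distance-based formation with separated agents and edges of bounded length, a uniform dilation shows that this eigenvalue is $O(1/N)$. The certified Jacobian error is therefore $O(1/N)$, and the certified gain grows at least linearly in $N$. Moreover, a sublevel set of the total energy that keeps every error small admits simultaneous errors only of order $N^{-1/2}$. This last limitation is shared by the energy arguments for kinematic points [4], [5].

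There are two obstacles to a uniform guarantee. Rigid formations have no maximum principle, so errors may concentrate on one arm. In addition, the mobility of an arm depends on its posture. As observed in [1], the centroid can then move, and small drifts may accumulate over the $\log N$ time scales on which the network relaxes.

Our first main result, Theorem 3.1, overcomes both obstacles on uniformly rigid planar networks. For small Jacobian error and small proportional gain, nonredundant arms have a region of attraction, an overshoot bound and an algebraic decay rate that are all independent of $N$. The smallness thresholds are independent of $N$ too. For arbitrary redundant arms, the radius of the region loses at most a factor $\sqrt{\log N}$.

Our second main result, Theorem 4.1, shows that this loss is real. On every network in the class, a single arm whose joint motions are not integrable at its reference posture forces it, if a small joint margin must be respected. A constant Jacobian always gives integrable motions. Thus a frozen, slightly wrong Jacobian can scale better than the exact one.

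Dependence on network size has been studied through mesh stability [6], stability margins of lattice formations [7], and scalable input-to-state stability [8]. Almost global convergence is known for point agents under other laws, for example [9]. We know of no earlier size-independent region of attraction for the distance-based gradient law, even for kinematic points. The Lie bracket condition for repeatability of a single arm is due to Shamir and Yomdin [10].

The proofs adapt several ideas from analysis. These are the scale-invariant norms used by Koch and Lamm for bounded rough data [11], Widman's hole filling [12], the averaging of accretive coefficients in $T(b)$ theorems [13], and De Giorgi's singular solutions [14].

Section II formulates the problem. Sections III and IV prove the two main results. Section V discusses other controllers and the role of the hypotheses, and Section VI concludes. Technical estimates are proved in the Appendix.

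## II. Preliminaries and Problem Formulation

*Notation.* $|\cdot|$ is the Euclidean or induced norm, and $z^\perp$ is a planar vector $z$ rotated by $\pi/2$. For a vertex function $y$ and an edge $k=(i,j)$, put $\nabla_ky=y_i-y_j$. The adjoint of $\nabla$ is $\nabla^\top$. We write $y_B$ for the mean of $y$ over a vertex set $B$, and $k\sim B$ if the edge $k$ has an endpoint in $B$. One number $\Lambda\ge1$ is fixed throughout.

### A. Manipulator dynamics and kinematics

Consider $N\ge2$ fixed-base manipulators
$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i,\qquad x_i=h_i(q_i),\tag{1}$$
with $x_i\in\mathbb R^m$, $q_i\in\mathbb R^{n_i}$ and $m\le n_i\le\Lambda$. Let $J_i=\partial h_i/\partial q_i$, and let $\hat J_i(q_i)$ be the approximation available to the controller. Fix reference postures $q_i^*$ and put $x_i^*=h_i(q_i^*)$. We assume the following.

**P1.** On the ball $|q-q_i^*|\le1/\Lambda$, the matrix $H_i$ is symmetric with $H_i\succeq I/\Lambda$, the matrix $C_i$ is linear in $\dot q$, and $G_i$ is a gradient. The functions $H_i,G_i,J_i,\hat J_i$ and the coefficients of $C_i$ are smooth. They and their derivatives up to order eight are bounded by $\Lambda$.

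**P2.** $J_i(q_i^*)J_i(q_i^*)^\top\succeq I/\Lambda$.

The arms need not be alike. The *Jacobian error* is $\delta=\max_i|\hat J_i(q_i^*)-J_i(q_i^*)|$.

### B. Graph on formation

For an edge $k$ of the undirected formation graph, let $z_k=\nabla_kx$ and $z_k^*=\nabla_kx^*$. We treat two cases together.

- *Distance-based control:* $m=2$ and $e_k=|z_k|^2-|z_k^*|^2$. The desired shape $\mathcal S$ consists of the rotations and translations of $x^*$.
- *Displacement-based control:* $m\in\{2,3\}$ and $e_k=z_k-z_k^*$. The desired shape $\mathcal S$ consists of the translations of $x^*$.

The spring energy is $V=\frac12\sum_k\lambda_k|e_k|^2$ with $\lambda_k\in[1/\Lambda,\Lambda]$, and $\hat e_i=\partial V/\partial x_i$.

Each arm has a *site* $\pi_i\in\mathbb R^2$. In the distance-based case $\pi_i=x_i^*$. In the displacement-based case it can be, for instance, the position of the base on the floor. Let $D$ be the diameter of the set of sites, and let $B(i,r)=\{j:|\pi_j-\pi_i|\le r\}$. The network is *uniformly rigid* if the following hold.

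**G1.** Distinct sites are at distance at least $1$. Adjacent sites are at distance at most $\Lambda$.

**G2.** $|B(i,r)|\ge r^2/\Lambda$ for $1\le r\le D$. For all $r\ge1$ and all $y$, with $B=B(i,r)$,
$$\Big(\sum_{j\in B}|y_j-y_B|^2\Big)^{1/2}\le\Lambda\sum_{k\sim B(i,\Lambda r)}|\nabla_ky|.$$

**G3** (distance-based case only). For all $y$,
$$\min_{\omega\in\mathbb R}\sum_k|\nabla_ky-\omega z_k^{*\perp}|^2\le\Lambda\sum_k(z_k^*\cdot\nabla_ky)^2.$$

Degrees are then bounded, and $N$ is comparable to $D^2$. After scaling, every infinitesimally rigid planar framework with distinct points satisfies G1–G3 for some $\Lambda$. The point of the definition is that one $\Lambda$ serves arbitrarily large networks.

**Example 2.1.** Triangulate a convex polygon whose ratio of diameter to inradius is bounded. Suppose that the vertices are at mutual distance at least $1$, edge lengths are bounded above, and angles are bounded below. Then G1–G3 hold with $\Lambda$ depending only on these bounds.

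Indeed, on a convex planar domain the Sobolev–Poincaré and Korn inequalities
$$\min_{c}\|y-c\|_{L^2}\le C\|\partial y\|_{L^1},\qquad \min_{A^\top=-A}\|\partial y-A\|_{L^2}\le C\|\partial y+\partial y^\top\|_{L^2}$$
hold with $C$ depending only on that ratio [15], [16]. Apply them to the piecewise linear interpolant of $y$. For G2, use the intersection of the polygon with a disc of radius comparable to $r$, which again has bounded ratio and has area comparable to $r^2$ for $r\le D$. For G3, use the whole polygon and note that the three edge strains of a triangle control the symmetric gradient on it.

### C. Scalable formation control problem

We study the controller of [1, Section IV],
$$u_i=-K_P\hat J_i^\top\hat e_i-K_D\dot q_i+K_I\eta_i,\qquad\dot\eta_i=-K_I\eta_i+u_i,\tag{2}$$
with positive gains satisfying $K_IK_D\ge2\Lambda$. An initial state has *size at most* $\epsilon$ if
$$|q_i(0)-q_i^*|+|\dot q_i(0)|+|K_I\eta_i(0)-G_i(q_i(0))|\le\epsilon\quad\text{for every }i.$$
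All arms may be in error at once, so the initial energy can be of order $N\epsilon^2$.

**Problem 2.1.** For a joint margin $\rho>0$, let $\epsilon^*(\rho)$ be the supremum of all $\epsilon$ such that every solution of (1), (2) of initial size at most $\epsilon$ converges to $\mathcal S$ and satisfies $|q_i(t)-q_i^*|\le\rho$ for all $i$ and $t$. Determine how $\epsilon^*(\rho)$ depends on $N$.

The answer involves the matrices
$$W_i=K_IK_DI+\frac{\partial G_i}{\partial q}\succeq\Lambda I,\qquad P_i=K_IW_i^{-1}\hat J_i^\top.$$
The columns of $P_i$ are the directions in which arm $i$ yields to a steady virtual force. Call the arm *repeatable* if their Lie brackets lie in the range of $P_i$ wherever $P_i$ has rank $m$. Every nonredundant arm ($n_i=m$) is repeatable. Put
$$\ell_N=0\ \text{ if all arms are repeatable},\qquad\ell_N=\log N\ \text{ otherwise}.$$

A constant is *structural* if it depends only on $\Lambda,K_I,K_D$. In the proofs, $c$, $C$ and the constants hidden in $\lesssim$ and $O(\cdot)$ are structural unless stated otherwise.

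## III. Size-Independent Stability

**Theorem 3.1.** *Assume P1, P2 and G1–G3. There is a structural $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $K_P\le\delta_0$, there are $c,C>0$, depending only on $\Lambda$ and the gains, such that every solution of initial size at most $\epsilon$, where $\epsilon+\epsilon^2\ell_N\le c$, converges to an equilibrium with $x\in\mathcal S$. For all arms $i$, edges $k$ and times $t\ge0$,*
$$|x_i(t)-x_i^*|\le C\epsilon,\qquad|q_i(t)-q_i^*|\le C(\epsilon+\epsilon^2\ell_N),$$
$$|e_k(t)|+|\dot q_i(t)|\le C\epsilon\,(1+t)^{-c}e^{-ct/N}.$$

**Corollary 3.1** (frozen Jacobian). *If every $\hat J_i$ is a constant matrix, Theorem 3.1 holds with $\ell_N=0$, however redundant the arms are.*

*Proof.* The columns of $P_i$ are the pullbacks of constant vector fields under the local diffeomorphism $q\mapsto K_IK_Dq+G_i(q)$. Hence they commute. Q.E.D.

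**Remark 3.1.** Avoidance of singularities is a conclusion here: it follows from P2 and the bound on $q_i$. The theorem also shows that the time needed to bring every edge error below a given tolerance is bounded independently of $N$.

### A. Closed-loop system

Use the time $s=K_Pt$, with a prime for $d/ds$, and assume $K_P\le1$. Put $v=x-x^*$ and $f=-\hat e$.

The force in edge $k$ is $\sigma_k=2\lambda_ke_kz_k$ or $\lambda_ke_k$, according to the case. It is a polynomial in $\nabla_kv$ that vanishes at zero. Its derivative $S_k$ is symmetric, and equals $S_k^0=4\lambda_kz_k^*z_k^{*\top}$ or $\lambda_kI$ at zero. Let $\bar S_k$ be the mean of this derivative on the segment from $0$ to $\nabla_kv$. With $\mathcal L_S=\nabla^\top S\nabla$,
$$f=-\nabla^\top\sigma=-\mathcal L_{\bar S}v,\qquad f'=-\mathcal L_Sv'.\tag{3}$$

We now drop the arm index. Let $Y=K_P^{-1}\operatorname{col}(\dot q,K_I\eta-G(q))$, so that $q'$ is the first block of $Y$. Equations (1), (2) become
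$$K_PY'=F(q)(Y-\Gamma(q)f)+K_PQ(q)[Y,Y],$$
$$F=\begin{bmatrix}-K_DH^{-1}&H^{-1}\\-W&0\end{bmatrix},\qquad\Gamma=\begin{bmatrix}P\\K_DP-\hat J^\top\end{bmatrix},$$
where the bilinear map $Q$ comes from the Coriolis term. The lag $d=Y-\Gamma f$ therefore satisfies
$$K_Pd'=F(q)d+K_Pb,\qquad b=Q[Y,Y]-(\Gamma f)'.\tag{4}$$

The eigenvalues of $F$ solve $\det(\nu^2H+\nu K_DI+W)=0$, so $F$ is Hurwitz, uniformly by compactness. Use a quadratic Lyapunov function for $F(q^*)$. As long as $|q-q^*|\le\rho_0$, for a small structural $\rho_0$, it gives
$$|d(s)|\lesssim e^{-cs/K_P}|d(0)|+\int_0^se^{-c(s-s_1)/K_P}|b(s_1)|\,ds_1.\tag{5}$$
Differentiating (4) shows that (5) also holds for $d'$, with $|b|$ replaced by $|b'|+|Y||d|/K_P$.

Let $M=(JP)^{-1}$. Let $M^0$ be the inverse of $K_IJW^{-1}J^\top$ at $q^*$, which is symmetric and uniformly positive definite. For small $\delta$ and $\rho_0$,
$$Mv'=f+\varrho,\qquad|\varrho|\lesssim|d|,\qquad\Delta:=M-M^0=O(\delta+|q-q^*|).\tag{6}$$

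Next we choose joint coordinates. Parametrize $h^{-1}(x^*)$ near $q^*$ as a graph $\bar q(p)$ over $\ker J(q^*)$. Let $\Psi(v,p)$ be the time-one flow of the vector field $PMv$ from $\bar q(p)$. Since $JPM=I$, we have $h(\Psi(v,p))=x^*+v$. By the inverse function theorem, $\Psi$ is a chart of structural size with structural bounds. Decrease $\rho_0$ so that it covers $|q-q^*|\le\rho_0$.

In this chart $PMy=(y,\Theta(v,p)y)$ for a matrix function $\Theta$. Radial lines are integral curves, so $\Theta(v,p)v=0$, and hence $\Theta(0,p)=0$. Taylor expansion gives an antisymmetric bilinear map $\Omega$ such that
$$p'=\Theta v'+O(|d|),\qquad\Theta(v,p)y=\Omega(v,y)+O\big((|v|+|p|)|v||y|\big).\tag{7}$$
For a repeatable arm, Frobenius' theorem places each disc $p=\text{const}$ in a leaf, so $\Theta=0$.

### B. Estimates on the graph

For $1\le R\le D$, a *weight of radius $R$* is $\chi_j=R^{-2}e^{-|\pi_j-\pi_i|/R}$ for some center $i$. For $R=D$ we also allow the constant weight $D^{-2}$. On an edge, $\chi_k$ is the mean of the two endpoint values. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $\chi$-weighted inner product and norm, on vertices or edges.

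We have $\sum_j\chi_j\lesssim1$, and $\chi$ varies by a bounded factor on balls of radius $O(R)$. For $k=(i,j)$,
$$\nabla_k(\chi y)=\chi_k\nabla_ky+O\big(R^{-1}\chi_k(|y_i|+|y_j|)\big),\tag{8}$$
with no error term for the constant weight. The next two lemmas are proved in Appendices A and B.

**Lemma 3.1.** *There are structural $L$ and $\alpha\in(0,1)$ such that the following hold for all symmetric $S_k$ with $\max_k|S_k-S_k^0|\le c$, all $y$, and $1\le R\le D$.*

*(a) For every weight of radius $R$, both $\langle y,\mathcal L_Sy\rangle$ and $\langle\nabla y,S\nabla y\rangle$ are at least $c\|\nabla y\|^2-CR^{-2}\|y\|^2$.*

*(b) Put $B_r=B(i,r)$ and $Z^2=\sum_{B_{LR}}(R^{-2}|y|^2+R^2|\mathcal L_Sy|^2)$. Then $|y_i|\lesssim Z$ and*
$$\sum_{k\sim B_r}|\nabla_ky|^2\lesssim(r/R)^{2\alpha}Z^2\quad(1\le r\le R),\qquad|y_i-y_{B_r}|\lesssim(r/R)^\alpha Z\quad(0<r\le R).$$

**Lemma 3.2.** *If $\max_i|v_i|\le c$, then $\operatorname{dist}(x,\mathcal S)^2\lesssim D^2\sum_k|e_k|^2$ and $\sum_k|e_k|^2\lesssim D^2\sum_i|f_i|^2$.*

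### C. Proof of Theorem 3.1

Put
$$a_i=|Y_i|+|f_i|,\qquad g_i=|Y_i'|+|f_i'|+a_i^2,\qquad\tau=\min(1+s,D^2),\qquad w=\tau e^{\gamma s/D^2},$$
where the structural constant $\gamma\in(0,1]$ is fixed in Part 3.

A *window* consists of a weight of radius $R$ and an interval $[0,T]$. We require $T\le R^2-1$ unless the weight is constant. Thus $\tau\le R^2$ in every window. In a window, define
$$[y]_j^2=\int_0^Tw\tau^j\|y\|^2ds,$$
$$X^2=\sup_{s\le T}w\big(\tau\|a\|^2+\tau^2\|\nabla v'\|^2\big)+[a]_0^2+[\nabla v']_1^2+[g]_2^2.$$
The *window of $(i,s)$* has $T=s$ and $R=\sqrt{\tau(s)}$. Its weight is centered at $i$ if $1+s\le D^2$, and is constant otherwise.

Let $\epsilon_0=\max_i(|q_i(0)-q_i^*|+|d_i(0)|/K_P)$. Then $\epsilon_0\lesssim\epsilon/K_P^2$. For $\epsilon_0$ small, (3) and (4) show that $a,g,d'$ are $O(\epsilon_0)$ at $s=0$.

**Claim.** *There are structural $K\ge1$ and $\kappa_0>0$ such that, if $\mu>0$, $\mu\ge K\epsilon_0$ and*
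$$\kappa:=\delta+K_P+\mu+\mu^2\ell_N\le\kappa_0,$$
*then for all times, arms and windows,*
$$|v_i|\le\mu,\qquad X\le\mu,\qquad|q_i-q_i^*|\le\rho_0.\tag{9}$$

For large $K$ and small $\kappa_0$, these inequalities are strict at time zero. The supremum of $X$ over windows ending before a given time is continuous in that time. It therefore suffices to assume (9) on an interval $[0,T_*]$ and improve each bound by a factor two. We do so in five parts, with constants independent of $K$ and $K_P$.

*Part 1: bounds for each arm.* Let $B$ be a ball centered at $i$ whose radius is a fixed multiple of $\sqrt\tau$. The window of $(i,s)$ gives
$$\sum_Ba_j^2\lesssim\mu^2/w,\qquad\sum_{k\sim B}|\nabla_kv'|^2\lesssim\mu^2/\tau^2.\tag{10}$$
In particular $a\le1$. By (3) and (10), Lemma 3.1(b) applies to $v$ with $R=\sqrt\tau$ and $Z\lesssim\mu$. Hence
$$\sum_{k\sim B}|\nabla_kv|^2\lesssim\mu^2,\qquad|\nabla_kv|\lesssim\mu\tau^{-\alpha/2}.\tag{11}$$
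Applied to $v'$, the same lemma gives
$$|v_i'|^2\lesssim\sum_{B(i,L\sqrt\tau)}(\tau^{-1}a_j^2+\tau g_j^2).\tag{12}$$

We draw two consequences from (12). First, let $\beta$ be a vertex or edge function whose squares have bounded sum on each ball of radius $\sqrt\tau$. Cover the network by such balls, centered at a maximal $\sqrt\tau$-separated set. Their fixed enlargements have bounded overlap, so in every window
$$\|\beta|v'|\|^2\lesssim\tau^{-1}\|a\|^2+\tau\|g\|^2.\tag{13}$$
Here $|v'|$ on an edge means the sum over its endpoints.

Second, divide time into $O(\log N)$ intervals on which $1+s$ at most doubles, up to $1+s=D^2$, followed by intervals of length $D^2$. For each interval $I$, take the window of $i$ and the right endpoint of $I$. Then (12) and the Cauchy–Schwarz inequality give
$$\int_I(|v_i'|+\sqrt\tau\,g_i)\,ds\lesssim\big(|I|/\min_Iw\big)^{1/2}X.\tag{14}$$
The factor on the right is bounded on the early intervals and decays geometrically on the later ones. Thus $\int g_i\lesssim\mu$. Since $|b|\lesssim g$, equations (5), (7) and (14) yield
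$$\int|v_i'|\lesssim\mu\log N,\qquad\int|d_i|\lesssim K_P\mu,\qquad\int|p_i'|\lesssim\mu+\mu^2\ell_N.\tag{15}$$
Consequently
$$|q_i-q_i^*|\lesssim\mu+\mu^2\ell_N,\qquad|\Delta_i|\lesssim\kappa.\tag{16}$$
This improves the third bound in (9).

*Part 2: $X\lesssim\epsilon_0+[a]_0$ in every window.* By (3) and the bounded degrees, $\|f'\|\lesssim\|a\|$ and $\|f''\|\lesssim\|g\|$. As $a\le1$, it follows that $\|b\|\lesssim\|a\|$ and $\|b'\|\lesssim\|g\|$. For $j\le2$, the logarithmic derivative of $w\tau^j$ is at most $4/\tau$. For small $K_P$, Young's convolution inequality in (5) therefore gives
$$[d]_0\lesssim\epsilon_0+K_P[a]_0,\qquad[d]_2+[d']_2\lesssim\epsilon_0+K_P[g]_2.\tag{17}$$

We have $a\lesssim|v'|+|d|$ by (6). By (10), we may apply (13) to $\beta=\sqrt\tau\,a/\mu$, which gives $[a|v'|]_2\lesssim\mu X$. Hence $b_*=a^2+|d'|$ satisfies
$$[b_*]_2\lesssim\epsilon_0+\kappa X.$$

Differentiating $Y=\Gamma f+d$ gives $g\lesssim|f'|+b_*$ and $v''=JPf'+O(b_*)$. The symmetric part of $JP$ is uniformly positive definite, so
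$$\langle f',v''\rangle\ge c\|g\|^2-C\|b_*\|^2.$$
Put $\mathcal B=\langle\nabla v',S\nabla v'\rangle$. By (10), $|S'|\lesssim\mu/\tau$. Summation by parts with (3) and (8) gives
$$\langle f',v''\rangle=-\tfrac12\mathcal B'+O\big(\tau^{-1}\|\nabla v'\|^2+R^{-1}\|\nabla v'\|\|g\|\big).$$
Therefore $\mathcal B'+c\|g\|^2\le C\|b_*\|^2+C\tau^{-1}\|\nabla v'\|^2$. Multiply by $w\tau^2$, integrate, and bound $\mathcal B$ below by Lemma 3.1(a):
$$\sup w\tau^2\|\nabla v'\|^2+[g]_2^2\lesssim\epsilon_0^2+\kappa^2X^2+[\nabla v']_1^2+\sup w\tau\|a\|^2.$$

Lemma 3.1(a) also gives $\|\nabla v'\|^2\lesssim\|a\|\|g\|+\tau^{-1}\|a\|^2$. Since $|a'|\le g$, both of the last two terms are $O(\epsilon_0^2+[a]_0^2+[a]_0[g]_2)$. Thus $X^2\lesssim\epsilon_0^2+\kappa^2X^2+X[a]_0$, which proves Part 2.

*Part 3: the spring energy.* Let $U=\frac12\sum_k\chi_k\lambda_k|e_k|^2$, so that $U\lesssim\|\nabla v\|^2$. Equation (6) gives $\langle f,v'\rangle\ge c\|a\|^2-C\|d\|^2$. Summation by parts gives $\langle f,v'\rangle=-U'+O(R^{-1}U^{1/2}\|a\|)$. Hence
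$$U'+c\|a\|^2\le C\|d\|^2+CR^{-2}U,$$
and the last term is absent for the constant weight.

Multiply by $w$ and integrate. While $1+s\le R^2$, we have $w'+w/R^2\lesssim1$. Later times occur only for the constant weight. There Lemma 3.2 gives $w'U\lesssim\gamma w\|a\|^2$, and we fix $\gamma$ small enough to absorb this term. With (17) and Part 2, we obtain
$$X^2\lesssim\epsilon_0^2+\int_0^{\min(T,R^2-1)}\|\nabla v\|^2ds.\tag{18}$$

*Part 4: the drift does not accumulate on average.* The term $\Delta v'$ remains to be controlled. Estimating it in absolute value would cost a power of $\log N$. The following cancellation, proved in Appendix C, avoids this.

**Lemma 3.3.** *Assume (9), and take a window with $T\le R^2-1$. Suppose that $|\phi_j(s)|\lesssim\mu$, and that $\sum_{k\sim B}|\nabla_k\phi(s)|^2\lesssim\mu^2$ for all balls $B$ of radius $\sqrt{\tau(s)}$. Then*
$$\Big|\int_0^T\langle\phi,\Delta v'\rangle\,ds\Big|\lesssim\kappa\Big(\mu^2+\int_0^T(\|\nabla v\|^2+\|\nabla\phi\|^2)\,ds\Big).$$

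Pair $M^0v'=f+\varrho-\Delta v'$ with $v$. Lemma 3.1(a) gives
$$\tfrac12\langle v,M^0v\rangle'+c\|\nabla v\|^2\le CR^{-2}\|v\|^2+\langle v,\varrho\rangle-\langle v,\Delta v'\rangle.$$
By (15), the term in $\varrho$ has integral $O(\kappa\mu^2)$. By (11), Lemma 3.3 applies with $\phi=v$, and its gradient terms are absorbed on the left. Gronwall's inequality now yields, for $T\le R^2-1$,
$$\|v(T)\|^2+\int_0^T\|\nabla v\|^2ds\lesssim\epsilon_0^2+\kappa\mu^2.\tag{19}$$

*Part 5: conclusion.* By (18) and (19), $X^2\lesssim\epsilon_0^2+\kappa\mu^2$ in every window. For $1+s\le D^2$, Lemma 3.1(b) in the window of $(i,s)$ gives
$$|v_i(s)|^2\lesssim\|v\|^2+\tau^2\|f\|^2\lesssim\epsilon_0^2+\kappa\mu^2.$$
Summing (14) over the later intervals extends this bound to all $s\le T_*$. Choose $K$ large and then $\kappa_0$ small. All bounds in (9) improve by a factor two. The state remains bounded by (10), so the Claim follows.

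Take $\mu=C\epsilon/K_P^2$. The first two estimates of the theorem are (9) and (16). By (15), each $q_i$ converges, and by (10), $a_i\lesssim\mu w^{-1/2}\to0$. Lemma 3.2 shows that the limit lies in $\mathcal S$.

Finally, (11) gives $|e_k|\lesssim\mu\tau^{-\alpha/2}$. For $1+s\ge D^2$, Lemma 3.2 and $X\le\mu$ give $|e_k|\lesssim\mu e^{-\gamma s/(2D^2)}$. The geometric mean of these bounds, together with $1+s\le\tau(1+s/D^2)$ and the bound on $a_i$, gives the stated decay. Q.E.D.

## IV. The Cost of Redundancy

Let $\operatorname{curv}_i$ be the largest distance, at $q_i^*$, from the Lie bracket of two columns of $P_i$ to the range of $P_i$.

**Theorem 4.1.** *Assume P1, P2 and G1–G3, and suppose that one arm $o$ has $\operatorname{curv}_o\ge\omega_0>0$. There are $c,C>0$, depending only on $\Lambda,K_I,K_D,\omega_0$, with the following property. Whenever*
$$\delta+K_P+\epsilon+\epsilon^2\log N\le c,$$
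*some solution of initial size at most $\epsilon$ converges to $\mathcal S$ and satisfies*
$$|q_o(\infty)-q_o^*|\ge c\,\epsilon^2\log N-C\epsilon.$$

**Corollary 4.1.** *Assume P1, P2 and G1–G3, and let $\delta$, $K_P$ and then $\rho$ be sufficiently small, independently of $N$. Up to factors independent of $N$ and $\rho$,*
$$\epsilon^*(\rho)\asymp\begin{cases}\rho&\text{if all arms are repeatable},\\ \min\{\rho,\sqrt{\rho/\log N}\}&\text{if some arm has }\operatorname{curv}_o\ge\omega_0.\end{cases}$$

*Proof.* Theorem 3.1 gives the lower bounds, and $\epsilon^*(\rho)\le\rho$ is immediate. If $\epsilon=C_1\sqrt{\rho/\log N}<\rho$, Theorem 4.1 gives a drift of at least $(cC_1^2-C)\rho$. This exceeds $\rho$ for large $C_1$. Q.E.D.

**Example 4.1.** Take a horizontal arm with three unit links and its exact Jacobian, so that $P=J^\top/K_D$. At $q^*=(0,\pi/2,\pi/2)$, the columns of $J^\top$ are $(-1,-1,0)$ and $(0,-1,-1)$. Their Lie bracket is $(4,4,2)$, which is not orthogonal to the kernel vector $(1,-1,1)$. One such arm reduces the radius to order $1/\sqrt{\log N}$. Replacing $J(q)$ by $J(q^*)$ in its controller removes that obstruction.

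*Proof of Theorem 4.1.* Constants may now depend on $\omega_0$. Let $\Omega$ be the map (7) for arm $o$. In the chart $\Psi$, the bracket at $q_o^*$ of $PM\mathsf b_1$ and $PM\mathsf b_2$ is $(0,2\Omega(\mathsf b_1,\mathsf b_2))$. We can therefore choose unit vectors with $|\Omega(\mathsf b_1,\mathsf b_2)|\ge c$. We will make end-effector $o$ traverse of order $\log N$ small loops.

*Part 1: the linear flow.* Consider $M^0y'=-\mathcal L_{S^0}y$ in a window with $T\le R^2-1$. Pairing with $y$ and with $y'$ gives
$$\langle y,M^0y\rangle'+c\|\nabla y\|^2\le CR^{-2}\|y\|^2,\qquad\langle\nabla y,S^0\nabla y\rangle'+c\|y'\|^2\le CR^{-2}\|\nabla y\|^2.$$
The same inequalities hold for the time derivatives of $y$. Apply them alternately with the factors $1,\tau,\dots,\tau^4$, using Gronwall's inequality in the first step. Since $S^0\succeq0$, this gives
$$\sup_{s\le T}\big(\|y\|^2+\tau^2\|y'\|^2+\tau^4\|y''\|^2\big)+\int_0^T\|\nabla y\|^2\lesssim\|y(0)\|^2.\tag{20}$$
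Lemma 3.1(b), applied to $y$ and $y'$ in the window of $(i,s)$, then gives
$$|y_i(s)|+\tau|y_i'(s)|\lesssim\|y(0)\|\qquad(1+s\le D^2).\tag{21}$$
For bounded initial data, that lemma applies to $y$ with $Z\lesssim1$.

Suppose $y(0)$ equals a unit vector $\mathsf b$ on $B(o,r)$, where $r\ge1$, and vanishes elsewhere. In the window of $(o,s)$ we have $\|y(0)\|\lesssim r/\sqrt\tau$ and $\|y(0)-\mathsf b\|\lesssim\sqrt\tau/r$. Constant functions are solutions, so (21) yields
$$|y_o(s)-\mathsf b\,\mathbf 1_{\{\sqrt\tau<r\}}|+\tau|y_o'(s)|\lesssim\min\{\sqrt\tau/r,\ r/\sqrt\tau\}.\tag{22}$$

*Part 2: a solution that sweeps a large area.* Fix a large $K_0$. Let $n$ be the largest integer with $K_0^{8n}\le D$, and put $T=K_0^{16n}-1$. Extend $\mathsf b_1,\mathsf b_2$ by $\mathsf b_{l+2}=-\mathsf b_l$.

For $1\le l\le4n$, let $y^l$ be the solution in (22) with $\mathsf b=\mathsf b_l$ and $r=K_0^{2l-1}$. Let $y^{\rm odd}$ and $y^{\rm even}$ be the sums over odd and even $l$. Their initial values are bounded by $1$, because the signs alternate.

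Let $I_l$ be the interval on which $K_0^{2l-2}\le\sqrt\tau\le K_0^{2l}$. By (22), the following hold at vertex $o$ on $I_l$.

- The solution $y^l$ has total variation $O(1)$ and increment $-\mathsf b_l+O(1/K_0)$.
- All other $y^j$ together have total variation $O(1/K_0)$.
- If $l$ is even, $y^{\rm odd}=\sum_{j>l,\ j\text{ odd}}\mathsf b_j+O(1/K_0)$. This sum is $-\mathsf b_1$ for $l\equiv2$ and $0$ for $l\equiv0$ modulo $4$.

Hence
$$\int_0^T\Omega\big(y_o^{\rm odd},(y_o^{\rm even})'\big)\,ds=n\big(\Omega(\mathsf b_1,\mathsf b_2)+O(1/K_0)\big).$$
Write $\mathcal A(y)=\int_0^T\Omega(y_o,y_o')\,ds$. By antisymmetry and integration by parts, $\mathcal A(y^{\rm odd}+y^{\rm even})-\mathcal A(y^{\rm odd}-y^{\rm even})$ is four times the last integral plus $O(1)$. Fix $K_0$ sufficiently large. One of the solutions $y=y^{\rm odd}\pm y^{\rm even}$ then satisfies
$$|\mathcal A(y)|\ge c\log N-C.\tag{23}$$

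*Part 3: comparison with the closed loop.* Start (1), (2) from $v(0)=\epsilon_1y(0)$, $p(0)=0$ and $d(0)=0$. Here $\epsilon_1=c\epsilon$ is chosen so that the initial size is at most $\epsilon$. Now $\epsilon_0\lesssim\epsilon$, uniformly in $K_P$. The Claim therefore applies with $\mu=C\epsilon$, and the solution converges to $\mathcal S$.

The difference $\phi=v-\epsilon_1y$ vanishes initially and solves
$$M^0\phi'=-\mathcal L_{S^0}\phi-\mathcal L_{\bar S-S^0}v+\varrho-\Delta v'.$$
It satisfies the hypotheses of Lemma 3.3. Pair the equation with $\phi$ in the window of $(o,s)$, where $s\le T$. By (19) and (20), $\int(\|\nabla v\|^2+\|\nabla\phi\|^2)\lesssim\mu^2$.

Since $|\bar S-S^0|\lesssim\mu$, the second term on the right contributes $O(\mu^3)$. The last two contribute $O(\kappa\mu^2)$, by (15) and Lemma 3.3. Lemma 3.1(a) and Gronwall's inequality give $\|\phi(s)\|^2\lesssim\kappa\mu^2$.

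Average over $B(o,r)$ and apply Lemma 3.1(b) separately to $v$ and $\epsilon_1y$. With $r=\kappa^{1/4}\sqrt\tau$, we get
$$|\phi_o|\lesssim(\sqrt\tau/r)\sqrt\kappa\,\mu+(r/\sqrt\tau)^\alpha\mu\lesssim\kappa^{\alpha/4}\mu.$$
By (15) and (21), both $v_o$ and $\epsilon_1y_o$ have length $O(\mu\log N)$ on $[0,T]$. One integration by parts thus gives
$$|\mathcal A(v)-\epsilon_1^2\mathcal A(y)|\lesssim\kappa^{\alpha/4}\mu^2\log N.$$

By (14), $\int_T^\infty|v_o'|\lesssim\mu$. Equations (7), (15) and (16) now yield
$$p_o(\infty)=\epsilon_1^2\mathcal A(y)+O\big(\kappa^{\alpha/4}\epsilon^2\log N+\epsilon\big).$$
For small $\kappa$, the theorem follows from (23) and $|q_o-q_o^*|\ge c|p_o|$. Q.E.D.

## V. Further Discussion

*Other controllers.* The proofs use the arm dynamics only through (4)–(7). They therefore cover the first controller of [1], in which exact gravity compensation replaces the integrator. For that law, take $Y=\dot q/K_P$, $F=-K_DH^{-1}$ and $\Gamma=P=\hat J^\top/K_D$.

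Taking $q=x$, $Y=f$ and $d=0$ shows that Theorem 3.1 holds with $\ell_N=0$ for the classical gradient law $\dot x=-\partial V/\partial x$ of [4].

*Large gains.* For $\theta\ge1$, the gains $(\theta^2K_P,\theta K_D,\theta K_I)$ are equivalent, after rescaling time, to the original gains with gravity $G/\theta^2$. Arbitrarily stiff springs are thus allowed if the other gains grow accordingly.

*Thin networks.* Some global hypothesis on the network is needed. Attach a triangulated strip of bounded width and length $r^{4/3}$ to a triangulated square of side $r$. Rotate the square alone by the angle $\epsilon/r$. The linearized gradient flow converges to the orthogonal projection of this error onto the rigid motions. The two parts have comparable moments of inertia, so the limiting angle has order $\epsilon/r$. The tip of the strip therefore moves by order $\epsilon N^{1/6}$.

*Three dimensions.* Planarity cannot be dropped in the distance-based case. The following is proved in Appendix D.

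**Proposition 5.1.** *There are $\Lambda$ and frameworks $x^*$ on $\{-n,\dots,n\}^3$, $n\ge1$, that contain all edges and diagonals of the unit cubes, have edge lengths at most $\Lambda$ and spring constants in $[1/\Lambda,\Lambda]$, and have the following property. No constant $C$ independent of $n$ gives*
$$\sup_{i,t}|x_i(t)-x_i^*|\le C\max_i|x_i(0)-x_i^*|$$
*for all solutions of the distance-based gradient law that start sufficiently near $x^*$.*

## VI. Conclusion

On uniformly rigid planar networks, with small Jacobian error and proportional gain, virtual-spring control of repeatable arms has guarantees independent of the team size. A nonzero bracket at a single redundant arm costs exactly a factor of order $\sqrt{\log N}$ in the admissible initial error, for a fixed small joint margin. Freezing the Jacobian removes that cost. We have not determined the largest admissible Jacobian error, and the adaptive estimator of [1] is not covered.

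## Appendix

### A. Proof of Lemma 3.1

We first show, with unweighted sums, that
$$\sum_k|\nabla_ky|^2\lesssim\sum_k\nabla_ky\cdot S_k\nabla_ky+D^{-2}\sum_j|y_j|^2.\tag{24}$$
It suffices to treat $S=S^0$, and the displacement-based case is immediate. In the distance-based case, let $E=\sum(z_k^*\cdot\nabla_ky)^2$ and let $\omega$ be the minimizer in G3. By G2 with $r=D$, there is a constant vector $y_0$ with
$$\sum_j|y_j-\omega\pi_j^\perp-y_0|^2\lesssim D^2E.$$
By G1, $\sum_j|\omega\pi_j^\perp+y_0|^2\ge c\,\omega^2N^2$. Thus $\omega^2N\lesssim E+D^{-2}\sum|y_j|^2$, and G3 gives (24).

For a scalar function $\zeta$ and an edge $k=(i,j)$, symmetry of $S_k$ gives
$$\nabla_k(\zeta y)\cdot S_k\nabla_k(\zeta y)=\nabla_k(\zeta^2y)\cdot S_k\nabla_ky+(\nabla_k\zeta)^2\,y_i\cdot S_ky_j.\tag{25}$$
Apply (24) to $\zeta y$ with $\zeta=\chi^{1/2}$. Then (25) gives the first bound in (a), and the second follows from (8).

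For (b), let $\Phi(r)=\sum_{k\sim B_r}|\nabla_ky|^2$ and $\Xi=\sum_{B_{LR}}|\mathcal L_Sy|^2$, with $L=16\Lambda^3$. Take a cutoff $\zeta$ that equals $1$ on $B_{2\Lambda r}$, vanishes outside $B_{3\Lambda r}$, and has slope at most $1/r$. For any constant $y_0$ and $1\le r\le4\Lambda^2R$, (24) and (25) give
$$\Phi(r)\lesssim r^{-2}\sum_{B_{4\Lambda r}}|y-y_0|^2+r^2\Xi.\tag{26}$$
In particular, $\Phi(4\Lambda^2R)\lesssim Z^2$.

Let $0<\theta<1$ and $1/\theta\le r\le R$. Apply G2 to the right side of (26), and split the edges into those that meet $B_{\theta r}$ and the rest. The Cauchy–Schwarz inequality gives
$$\Phi(\theta r)\le C\theta^2\Phi(\theta r)+C\big(\Phi(4\Lambda^2r)-\Phi(\theta r)\big)+Cr^2\Xi.$$
Fix $\theta$ with $C\theta^2\le1/2$. Rearranging gives
$$\Phi(\theta r)\le\theta_1\Phi(4\Lambda^2r)+r^2\Xi$$
with a structural $\theta_1<1$. Iteration yields $\Phi(r)\lesssim(r/R)^{2\alpha}Z^2$ for $1\le r\le4\Lambda^2R$.

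By G2, $|y_{B_r}-y_{B_{r/2}}|\lesssim\Phi(\Lambda r)^{1/2}$ for $1\le r\le R$, while $B_r=\{i\}$ for $r<1$. Summing over dyadic radii proves the bound on $y_i-y_{B_r}$. Finally, $|y_{B_R}|\lesssim Z$. Q.E.D.

### B. Proof of Lemma 3.2

In the distance-based case, choose $O\in SO(2)$ to minimize $\sum|z_k-Oz_k^*|^2$. Comparison with $O=I$ gives $|O-I|\lesssim\max|v_i|$. Write $x_i=O(x_i^*+y_i)+x_0$ with $\sum y_i=0$. Then $\max_k|\nabla_ky|$ is small.

Minimality gives $\sum\nabla_ky\cdot z_k^{*\perp}=0$, so the minimizer in G3 is $\omega=0$. Since $e_k=2z_k^*\cdot\nabla_ky+|\nabla_ky|^2$, the sums $\sum e_k^2$ and $\sum|\nabla_ky|^2$ are comparable. By G2, $\sum|y_i|^2\lesssim D^2\sum e_k^2$, which is the first assertion. Moreover,
$$-\sum_if_i\cdot Oy_i=\sum_k\lambda_ke_k(e_k+|\nabla_ky|^2)\ge c\sum_ke_k^2.$$
The Cauchy–Schwarz inequality gives the second assertion. In the displacement-based case, argue in the same way with $O=I$ and $e_k=\nabla_ky$. Q.E.D.

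### C. Proof of Lemma 3.3

Here $\tau=1+s$. Let $\mathbb H$ be the Sobolev space $H^3$ of matrix functions on the unit ball of $\mathbb R^m$. It is a Hilbert space that embeds in $C^1$. Define $\mathbf M_j(s),\boldsymbol\Delta_j(s)\in\mathbb H$ by
$$\mathbf M_j(s)(\xi)=M_j\big(\Psi_j(\mu\xi,p_j(s))\big),\qquad\boldsymbol\Delta_j=\mathbf M_j-M_j^0.$$
Evaluation at $\xi=v_j/\mu$ recovers $M_j$ and $\Delta_j$. By (16), $|\boldsymbol\Delta_j|_{\mathbb H}\lesssim\kappa$. Also $|\boldsymbol\Delta_j'|_{\mathbb H}\lesssim|p_j'|$.

We have $\int\|d\|\lesssim[d]_2\lesssim\mu$ and $\int\|a\|\lesssim\mu\sqrt{\log N}$. Hence (7) gives $\int\|p'\|\lesssim\kappa$. Each of $\mathbf A=\mathbf M$ and $\mathbf A=\boldsymbol\Delta/\kappa$ therefore satisfies
$$\sup_{j,s}|\mathbf A_j(s)|_{\mathbb H}+\int_0^T\|\mathbf A'\|\,ds\lesssim1.\tag{27}$$

*Averaging the coefficients.* Define the graph Laplacian $L_\chi$ by $\langle L_\chi y,y_1\rangle=\langle\nabla y,\nabla y_1\rangle$. Put $\tilde{\mathbf A}=(I+\tau L_\chi)^{-1}\mathbf A$. This averaging has four properties.

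1. Each $\tilde{\mathbf A}_j$ is a convex combination of the $\mathbf A_i$, by the scalar maximum principle. In particular, the values of $\tilde{\mathbf M}_j$ have uniformly positive definite symmetric part.
2. For every $\mathbb H$-valued vertex function $\mathbf l$, we have $\langle\mathbf A-\tilde{\mathbf A},\mathbf l\rangle=\tau\langle\nabla\tilde{\mathbf A},\nabla\mathbf l\rangle$.
3. $\int_0^T\|\nabla\tilde{\mathbf A}\|^2ds\lesssim1$. For time-independent $\mathbf A$, use the spectral theorem and $\int_0^\infty\nu(1+\tau\nu)^{-2}d\tau\le1$. In general, write $\mathbf A(s)=\mathbf A(0)+\int_0^s\mathbf A'$ and use Minkowski's inequality with (27).
4. $\sum_{k\sim B}|\nabla_k\tilde{\mathbf A}|_{\mathbb H}^2\lesssim1$ for every ball $B$ of radius $\sqrt\tau$. To see this, take $\mathbf l=\zeta^2\tilde{\mathbf A}$ in property 2, where $\zeta$ is a cutoff at scale $\sqrt\tau$, and use (25) with $S_k=\chi_kI$. Both resulting terms are $O(\max_B\chi)$, because the support of $\zeta$ has $O(\tau)$ vertices.

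Define the edge function
$$\beta=|\nabla\tilde{\mathbf M}|_{\mathbb H}+\kappa^{-1}|\nabla\tilde{\boldsymbol\Delta}|_{\mathbb H}+\mu^{-1}(|\nabla v|+|\nabla\phi|).$$
By property 4, (11) and the hypothesis on $\phi$, it satisfies the assumption of (13). By property 3,
$$\int_0^T\|\beta\|^2\lesssim1+\mu^{-2}\int_0^T(\|\nabla v\|^2+\|\nabla\phi\|^2).\tag{28}$$

*Using the equation.* Let $\tilde M_j,\tilde\Delta_j$ be the values of $\tilde{\mathbf M}_j,\tilde{\boldsymbol\Delta}_j$ at $v_j/\mu$. Put $\psi_j^\top=\phi_j^\top\tilde\Delta_j\tilde M_j^{-1}$. Then $|\psi|\lesssim\kappa\mu$ and $|\nabla\psi|\lesssim\kappa\mu\beta$. Equation (6) gives the identity
$$\phi^\top\Delta v'=\phi^\top(\Delta-\tilde\Delta)v'-\psi^\top(M-\tilde M)v'+\psi^\top f+\psi^\top\varrho.\tag{29}$$

For the first term, let $\mathbf l_j\in\mathbb H$ represent the functional $\mathbf A\mapsto\phi_j^\top\mathbf A(v_j/\mu)v_j'$. The embedding in $C^1$ gives
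$$|\nabla\mathbf l|_{\mathbb H}\lesssim\mu(\beta|v'|+|\nabla v'|).$$
For the second term, replace $\phi$ by $\psi$, which multiplies this bound by $\kappa$. By property 2, the weighted sum of each of the first two terms is at most
$$C\kappa\mu\,\|\beta\|\,\tau\big(\|\beta|v'|\|+\|\nabla v'\|\big).$$
By (13) and $w\ge\tau$,
$$\int_0^T\tau^2\big(\|\beta|v'|\|^2+\|\nabla v'\|^2\big)\lesssim X^2\le\mu^2.$$
These two terms therefore contribute $O\big(\kappa\mu^2(\int\|\beta\|^2)^{1/2}\big)$.

For the third term, (3) and (8) give
$$|\langle\psi,f\rangle|\lesssim\|\nabla v\|(\|\nabla\psi\|+R^{-1}\|\psi\|)\lesssim\kappa\mu^2(\|\beta\|^2+R^{-2}).$$
The fourth term has integral $O(\kappa\mu^2)$ by (15). Since $T\le R^2$, the total is $O\big(\kappa\mu^2(1+\int\|\beta\|^2)\big)$. Inequality (28) completes the proof. Q.E.D.

### D. Proof of Proposition 5.1

For a unit vector $\theta\in\mathbb R^3$, let
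$$\mathsf T(\theta)=\int_{|z|=1}(\theta\cdot z)^4z^{\otimes4}\,dz.$$
This tensor pairs positively with every nonzero nonnegative quartic form. It therefore lies in the interior of the convex cone generated by the tensors $z^{\otimes4}$.

Rational directions are dense. By compactness and a partition of unity, there is thus a finite set $\mathcal Z$ of integer vectors, with continuous positive functions $\lambda_z$, such that
$$\mathsf T(\theta)=\sum_{z\in\mathcal Z}\lambda_z(\theta)z^{\otimes4}.$$
We take $\mathcal Z$ to contain at most one vector of each opposite pair, and to include all directions in $\{-1,0,1\}^3$. Join $i$ to $i+z$ with spring constant $\lambda_z(i/|i|)$, or $1$ if $i=0$.

On $[-1,1]^3$ consider the quadratic form $\int\mathsf T(\xi/|\xi|)[\partial y,\partial y]\,d\xi$. For a radial field $y=\varphi(r)\xi/r$, with $r=|\xi|$, supported in the unit ball, it is proportional to
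$$\int\Big(\tfrac19r^2\varphi_r^2+\tfrac4{63}r\varphi\varphi_r+\tfrac8{315}\varphi^2\Big)dr.$$
The Euler–Lagrange equation has the solution $\varphi=r^\nu$ with $\nu(\nu+1)=-2/35$ and $-1/2<\nu<0$. By rotational symmetry, this field solves the full system away from the origin. It solves it weakly across the origin too, because the flux through a small sphere is $O(r^{\nu+1})$.

Multiply by a smooth radial cutoff equal to $1$ near the origin. We obtain an unbounded field $y\in H^1$ that solves the traction-free problem on the cube with a smooth radial load $\mathsf g$ supported in a spherical shell.

Identify vertex $i$ with $i/n$, and let $\mathcal M_n=n^2\mathcal L_{S^0}/4$. The samples $\mathsf g_n$ of $\mathsf g$ are orthogonal to the rigid motions. Let $y_n$ be the solution of $\mathcal M_ny_n=\mathsf g_n$ that is orthogonal to them as well.

Apply Korn's inequality on the cube [16] to piecewise linear interpolants. It shows that $\mathcal M_n\succeq cI$ on the complement of the rigid motions, and that $y_n$ is bounded in $H^1$. Along a subsequence, $y_n$ converges in $L^2$ and its difference quotients converge weakly. The spring constants converge boundedly almost everywhere. Testing against smooth fields shows that the limit solves the same problem as $y$. Both are orthogonal to the rigid motions, so the limit is $y$.

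Suppose the estimate in the proposition held. Differentiation with respect to the initial state would bound $e^{-t\mathcal M_n}$ in the maximum norm, uniformly in $n$ and $t$. In the identity
$$y_n=\int_0^te^{-s\mathcal M_n}\mathsf g_n\,ds+e^{-t\mathcal M_n}y_n,$$
the first term would be at most $Ct$ pointwise. The second is at most $Ce^{-ct}$ in $L^2$. Passing to the limit gives
$$\|(|y|-Ct)_+\|_{L^2}\le Ce^{-ct}\qquad\text{for all }t>0.$$
Since $|y|=r^\nu$ near the origin, the left side decays only as a power of $t$. This is a contradiction. Q.E.D.
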